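# A LATTICE LIMIT FOR DIRICHLET POSTERIORS IN NORMAL AND POISSON MIXTURES WITH A COMPACTLY SUPPORTED MIXING DENSITY

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Let $q_x(t)$ be one of the two kernels

$$q_x(t)=\varphi(x-t),\quad t\in\Theta=\mathbb R;\qquad\qquad q_x(t)=e^{-t}t^x/x!,\quad t\in\Theta=[0,\infty), \tag{1}$$

where $\varphi$ is the standard normal density, and put $q_x(G)=\int q_x(t)\,dG(t)$. Independent observations $X_1,\dots,X_n$ are drawn from $q_x(G_0)$, and the mixing distribution $G_0$ is to be estimated. Rolph [18] treated discrete kernels on $[0,1]$ by placing a prior on the moments of $G$. Since [1] and [12] the usual prior has been the Dirichlet process [9].

When $G_0$ has a density, the known results on recovering it concern rates. Logarithmic upper bounds for the posterior are given in [17] and [3]. On a bounded interval the minimax order of $\int|G(t)-G_0(t)|\,dt$ is $\log\log n/\log n$ [23], [14]. The atoms of the posterior have been studied for finitely supported $G_0$ [15], [2]. These results do not tell us what a posterior draw looks like when $G_0$ has a density, what its clusters represent, or how the error $G(t)-G_0(t)$ is distributed. I know of no earlier limit law for this error, either for the posterior or for the maximum likelihood estimate.

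We answer these questions under conditions (A) and (B) of Section 3. They require $G_0$ to have a bounded density $g$, supported on a finite union $E$ of compact intervals and continuous and positive inside them. The parameter of the Dirichlet process must have a density which is locally bounded, and not too small, inside the range of $G_0$. Let $\omega$ be the density of the equilibrium distribution of $E$, which for a single interval is the arcsine density, and put

$$N=\frac{\log n}{2\log\log n},\qquad \ell(t)=\frac1{N\omega(t)}. \tag{2}$$

The main result, Theorem 2, is that the posterior crystallizes. Apart from a vanishing amount of mass, a posterior draw $G$ consists of $(1+o(1))N$ atoms. Near most points $t$ of $E$ these are asymptotically equally spaced at distance $\ell(t)$ and have equal masses $g(t)\ell(t)$, and the graph of $G_0$ bisects the steps of $G$. The error is therefore a sawtooth. If $T$ is an independent random point with a density on $E$, then

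$$\frac{G(T)-G_0(T)}{g(T)\,\ell(T)}\ \longrightarrow\ \text{Uniform}\,(-\tfrac12,\tfrac12)\quad\text{in law.} \tag{3}$$

If also the parameter of the Dirichlet process has a finite first moment, the Wasserstein distance has an exact constant:

$$\frac{\log n}{\log\log n}\int|G(t)-G_0(t)|\,dt\ \longrightarrow\ \frac12\int_E\frac{g(t)}{\omega(t)}\,dt\quad\text{in probability.} \tag{4}$$

To first order, the number and spacing of the large atoms depend on $G_0$ only through its support, and not at all on the parameter of the prior. Further smoothness of $g$ does not improve (4).

The method starts from Rolph's use of moments as coordinates. The observations determine about $2N$ moments and carry almost no information on the later ones. Matching $2N$ moments takes at least $N$ atoms. We show that the posterior uses hardly any more large atoms than this, by replacing those of $G$ with a Gauss quadrature rule and estimating the change in prior probability. A distribution which matches so many moments with so few atoms must be locally a lattice.

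Section 2 describes the prior in moment coordinates. It also shows that Rolph's prior is itself a Dirichlet process, so that the results apply to it. Section 3 finds which moments the observations determine. Section 4 bounds the number of large atoms, and Section 5 proves the limit theorem. Section 6 carries it over to the clusters of the sample and to the Poisson maximum likelihood estimate, and says what remains unproved.

**2. The prior distribution in moment coordinates.** Write $|\nu|$ for the total mass of a measure $\nu$ and $m_j(\nu)$ for its $j$th moment. Let $\alpha$ be a finite measure on $\Theta$ with density $h$. Let $\mu=\sum w_i\delta_{t_i}$, where the pairs $(t_i,w_i)$ form a Poisson process with intensity $h(t)\,dt\;w^{-1}e^{-w}dw$. Then $G=\mu/|\mu|$ is a Dirichlet process with parameter $\alpha$, and it is independent of the gamma variable $|\mu|$.

Rolph chooses each moment of a distribution on $[0,1]$ uniformly from the range allowed by the earlier ones. The relative positions of the moments in these ranges are called canonical moments [5]. Under his prior they are independent and uniform. The following is a boundary case of a theorem of Nakano, Trinh and Trinh.

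PROPOSITION 1. *Rolph's prior is the Dirichlet process whose parameter has density*

$$h(t)=\frac1{t(1-t)\,[\pi^2+\log^2(t/(1-t))]},\qquad 0<t<1. \tag{5}$$

PROOF. In terms of canonical moments, Theorem 4.4 of [16] reads as follows. Let $c,u,v>0$. If the canonical moments are independent, the odd ones Beta$(c+u,c+v)$ and the even ones Beta$(c,c+u+v)$, then $G$ is a Dirichlet process whose parameter has mass $c$.

Take $c=1$ and let $u=v\downarrow0$ along a sequence for which the parameters converge weakly, say to $\alpha$. Moments are polynomials in canonical moments, and the Dirichlet process is weakly continuous in its parameter. So Rolph's prior is the Dirichlet process with parameter $\alpha$.

For $z>1$ the identity of [4] gives $E(z-m_1)^{-1}=\exp\{-\int\log(z-t)\,d\alpha(t)\}$. As $m_1$ is uniform, the left side is $\log(z/(z-1))$. Logarithmic differentiation gives

$$\int\frac{d\alpha(t)}{z-t}=\frac1{z(z-1)\log(z/(z-1))}.$$

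Stieltjes inversion yields the density (5), which integrates to one. ∎

The connection between (5) and a uniformly distributed mean goes back to [6].

For a general $\alpha$ we use moment coordinates on finitely many atoms at a time. On the measures $\nu=\sum_{i=1}^k w_i\delta_{t_i}$ with $t_1<\dots<t_k$ and $w_i>0$, define

$$\Lambda_k(d\nu)=\prod_{i=1}^k dt_i\,\frac{dw_i}{w_i}.$$

The multivariate Mecke equation [11, Theorem 4.4] says that for measurable $\Phi\ge0$,

$$E\sum_\nu\Phi(\mu-\nu,\nu)=\int E\,\Phi(\mu,\nu)\;e^{-|\nu|}\prod_{i=1}^k h(t_i)\;\Lambda_k(d\nu), \tag{6}$$

where the sum runs over all $\nu$ made up of $k$ of the atoms of $\mu$.

Measures with $k$ atoms correspond one to one with sequences $(\beta_0,c_1,\beta_1,\dots,\beta_{k-1},c_k)$ in which $\beta_j>0$ and $c_j$ is real. Here $\beta_0=|\nu|$. The $t_i$ are the eigenvalues of the symmetric tridiagonal matrix $\mathbf B$ with diagonal $c_1,\dots,c_k$ and off-diagonal $\beta_1^{1/2},\dots,\beta_{k-1}^{1/2}$. The $w_i/|\nu|$ are the squared first components of its unit eigenvectors. The Jacobian of this correspondence is known [7, Section 2]. In our variables it is the identity

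$$\Lambda_k(d\nu)=\prod_{j=1}^k dc_j\,\frac{d\beta_{j-1}}{\beta_{j-1}}. \tag{7}$$

Let $k=M+r$. The first $2M$ coordinates of $\nu$ define a measure $\nu^M$ with $M$ atoms. This is the Gauss quadrature rule for $\nu$, one of the boundary distributions used in [18]. It has the same moments of orders $0,\dots,2M-1$ as $\nu$, and its atoms lie in the convex hull of those of $\nu$. The last $2r$ coordinates $(\beta_M,c_{M+1},\dots,c_k)$ define a measure $\tau$ with $r$ atoms. Applying (7) three times, we get

$$\Lambda_{M+r}(d\nu)=\Lambda_M(d\nu^M)\,\Lambda_r(d\tau). \tag{8}$$

The next lemma says that, once the first $2M$ moments are given, there is little room for many more than $M$ sizable atoms.

LEMMA 1. *Let $J$ be a compact interval of length $d$, let $0<\kappa<1$, and fix $\nu^M$. The set of $\tau$ for which all $M+r$ atoms of $\nu$ lie in $J$ and have mass at least $\kappa|\nu|$ has $\Lambda_r$-measure at most*

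$$[5d\,(1+\log(1/\kappa))]^r/r!.$$

PROOF. Write $\tau=\sum v_l\delta_{y_l}$, numbered so that $v_1\ge\dots\ge v_r$. Diagonalize the lower $r\times r$ block of $\mathbf B$. In the new basis $\mathbf B$ has its original upper $M\times M$ block, diagonal entries $y_l$ in positions $M+l$, and entries $v_l^{1/2}$ in positions $(M,M+l)$ and $(M+l,M)$. All other entries vanish. For $\tau$ in our set the spectrum lies in $J$, so $y_l\in J$ and $v_l\le d^2$.

The $(M+l)$th basis vector $e$ satisfies $\|(\mathbf B-y_l)e\|=v_l^{1/2}$. Hence $\mathbf B$ has an eigenvalue $t$ with $|t-y_l|\le v_l^{1/2}$. Let $u$ be its unit eigenvector, $u'$ the first $M+l-1$ coordinates of $u$, and $\mathbf B_l$ the corresponding leading block of $\mathbf B$. Then $\|u'\|^2\ge u_1^2\ge\kappa$, and

$$\|(\mathbf B_l-t)u'\|=\Big|\sum_{j\ge l}v_j^{1/2}u_{M+j}\Big|\le(rv_l)^{1/2}.$$

It follows that $y_l$ is within $2(rv_l/\kappa)^{1/2}$ of an eigenvalue of $\mathbf B_l$.

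The matrix $\mathbf B_l$ does not involve $y_l,\dots,y_r$. Also $M+r\le1/\kappa$ unless our set is empty. So for given $v_1,\dots,v_r$ and $y_1,\dots,y_{l-1}$, the point $y_l$ is confined to a set of length at most $\min(d,4\kappa^{-2}v_l^{1/2})$. Integrate over $y_r,\dots,y_1$ in this order and then over the ordered $v_l$. The result is at most

$$\frac1{r!}\Big[\int_0^{d^2}\min(d,4\kappa^{-2}v^{1/2})\frac{dv}v\Big]^r=\frac{[d\,(2+\log(16\kappa^{-4}))]^r}{r!}.\qquad∎$$

**3. The posterior distribution of the moments.** From now on the kernel is one of those in (1), and we assume the following.

(A) The support $E$ of $G_0$ is a finite union of nondegenerate compact intervals. The distribution $G_0$ has a bounded density $g$, continuous and positive on the interior $E^\circ$. We write $[a,b]$ for the convex hull of $E$.

(B) The density $h$ of $\alpha$ is bounded on compact subsets of $(a,b)$, and $h(t)\ge c\,[(t-a)(b-t)]^{C}$ on $(a,b)$ for some $c,C>0$.

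Condition (B) holds for normal $\alpha$ on $\mathbb R$, for gamma $\alpha$ on $[0,\infty)$, and for Rolph's prior when $E\subset[0,1]$. Below, $C$ denotes various constants not depending on $n$, and inequalities are asserted for large $n$. We often use

$$(\log n)^N=n^{1/2},\qquad C^N=n^{o(1)},\qquad \log n=N^{1+o(1)}.$$

Let $\mathbb Q$ be the Bayesian joint law. Under it $\mu$ is as in Section 2, the latent values $\theta_1,\dots,\theta_n$ are a sample from $G$, and $X_i$ has density $q_x(\theta_i)$. Let $\mathbb P$ be the law under which the $X_i$ are a sample from $q_x(G_0)$ and $(\mu,\theta_1,\dots,\theta_n)$ is then drawn from the posterior. Convergence in probability refers to $\mathbb P$. Under $\mathbb P$ the mass $|\mu|$ keeps its gamma distribution.

Fix $0<\delta<1$. Let $\mathcal X_n$ be the set $|x|\le2(\log n)^{1/2}$ in the normal case, and the set of integers $0\le x\le(2+\delta)N$ in the Poisson case. Let $\Omega_n$ be the event that every $X_i$ lies in $\mathcal X_n$. For $t\in[a,b]$ an observation falls outside $\mathcal X_n$ with probability at most $n^{-2+o(1)}$ in the first case and $n^{-1-\delta/2+o(1)}$ in the second. Thus $\mathbb P(\Omega_n)\to1$.

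We need two bounds, both uniform in $x\in\mathcal X_n$. If $t$ stays in a compact subset of $(a,b)$, then

$$q_x(t)\ge n^{-o(1)}\varphi(x)\ \ \text{(normal)},\qquad q_x(t)\ge n^{-1-\delta/2-o(1)}\ \ \text{(Poisson)}. \tag{9}$$

Next let $\nu,\nu'$ be measures on $[a,b]$ of mass at most one, with the same moments of orders $0,\dots,2M-1$, where $M/N\to\sigma>0$. Then

$$|q_x(\nu)-q_x(\nu')|\le n^{-\sigma/2+o(1)}\varphi(x)\ \ \text{(normal)},\qquad |q_x(\nu)-q_x(\nu')|\le n^{-\sigma+o(1)}\ \ \text{(Poisson)}. \tag{10}$$

To prove (10) it suffices to bound the Taylor remainder of order $2M$ in $t$. In the normal case $q_x(t)/\varphi(x)=e^{xt-t^2/2}$ has modulus at most $n^{o(1)}$ on the complex circle of radius $\varrho=(\log n)^{1/2}/\log\log n$. By Cauchy's estimate its remainder is at most $n^{o(1)}(C/\varrho)^{2M}=n^{-\sigma/2+o(1)}$. In the Poisson case $q_x'=q_{x-1}-q_x$, so the $j$th derivative is bounded by $2^j$. The remainder is then at most $(2b)^{2M}/(2M)!=n^{-\sigma+o(1)}$.

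The first lemma is a standard bound on the denominator of the posterior, obtained by matching moments as in [10]. Call a sequence of events $B_n$ *rare* if $\mathbb Q(B_n\cap\Omega_n)\le\exp(-2\log^2n)$ for large $n$.

LEMMA 2. *If $B_n$ is rare, then $\mathbb P(B_n)\to0$.*

PROOF. The density $d\mathbb P/d\mathbb Q$ is the reciprocal of the prior expectation of $\prod q_{X_i}(G)/q_{X_i}(G_0)$. It is enough to show that this expectation exceeds $\exp(-\log^2n)$ on $\Omega_n$.

Take the Gauss rule for $G_0$ with $M=\lceil3N\rceil$ atoms, and divide $(a,b)$ into $n^3$ equal cells. Let $I_1,\dots,I_k$ be the cells which contain its atoms, and $\pi_1,\dots,\pi_k$ the masses it gives them. Suppose that $\pi_j\le\mu(I_j)\le\pi_j+n^{-2}$ for each $j$, and that $\mu$ has mass at most $n^{-2}$ elsewhere. Moving $t$ within a cell changes $q_x(t)$ by at most $n^{-3+o(1)}\varphi(x)$ in the normal case and $Cn^{-3}$ in the Poisson case. By (9) and (10), therefore, $q_x(G)\ge(1-1/n)\,q_x(G_0)$ on $\mathcal X_n$.

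Our $k+1$ requirements concern independent gamma variables. By (B) their shape parameters lie between $n^{-C}$ and $|\alpha|$, so each requirement has probability at least $n^{-C'}$. The expectation is thus at least $\frac14n^{-C'(M+1)}=\exp(-o(\log^2n))$. ∎

Put $R=2(\log n)^{1/2}$ in the normal case and $R=\log n$ in the Poisson case. Let $\bar G$ be $G$ conditioned on $|t|\le R$. The moments of order somewhat below $2N$ are found very accurately.

LEMMA 3. *With probability tending to one,*

$$G(|t|>R)\le n^{-1}\log^3n,\qquad \max_{j\le2(1-\delta)N}|m_j(\bar G)-m_j(G_0)|\le n^{-\delta/4}. \tag{11}$$

PROOF. If $|t|>R$, an observation misses $\mathcal X_n$ with probability at least $\frac12$. Failure of the first inequality is therefore rare.

Let $u_j(x)$ be the unbiased estimate of $t^j$. It is the monic Hermite polynomial in the normal case, where $|u_j(x)|\le(|x|+j^{1/2})^j$, and $x(x-1)\cdots(x-j+1)$ in the Poisson case. Put $\psi_j(x)=u_j(x)1\{|x|\le10R\}$, and let $j\le2(1-\delta)N$.

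For $|t|\le R$ we have $E_tu_j^2\le(C\log n)^{2j}\le n^2$ and $P_t(|X|>10R)\le n^{-8}$. Hence

$$|E_t\psi_j-t^j|\le n^{-3},\qquad |t|\le R. \tag{12}$$

There is a number $V=n^{1-\delta+o(1)}$ such that $\psi_j^2\le V$ in the normal case and $0\le\psi_j\le V$ in the Poisson case. In both cases $|\psi_j|\le V$, and $E_G\psi_j^2\le V(1+|E_G\psi_j|)$ for every $G$. By Bernstein's inequality, a sample from $q_x(G)$ satisfies

$$\Big|\frac1n\sum_i\psi_j(X_i)-E_G\psi_j\Big|\le n^{-\delta/3}(1+|E_G\psi_j|) \tag{13}$$

except with probability $2\exp(-n^{\delta/3-o(1)})$. So failure of (13) for some $j$ is rare. With $\mathbb P$-probability tending to one, (13) then holds for all $j$, both for the posterior draw $G$ and for $G_0$.

Since $|E_{G_0}\psi_j|\le n^{o(1)}$, it follows that $|E_G\psi_j-E_{G_0}\psi_j|\le n^{-\delta/3+o(1)}$. The values $|t|>R$ contribute at most $Vn^{-1}\log^3n$ to $E_G\psi_j$. Now (12) gives the second inequality of (11). ∎

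The moments of order somewhat above $2N$ hardly affect the likelihood. Write $\mathcal L(\mu)=\prod_i q_{X_i}(\mu/|\mu|)$.

LEMMA 4. *Let $M=\lceil(1+\delta)N\rceil$, let $J\subset(a,b)$ be compact, and let $c>0$. Suppose that $G(J)\ge c$ and $G^*=G-\nu+\nu'$, where $\nu\le G$ and $\nu'$ are measures on $[a,b]$ with the same moments of orders $0,\dots,2M-1$. For a sample from $q_x(G)$, the probability that $\Omega_n$ occurs and $\mathcal L(G)>e\,\mathcal L(G^*)$ is at most $2\exp(-\log^3n)$. This holds for all large $n$, uniformly in $G$, $\nu$ and $\nu'$.*

PROOF. Let $\Delta(x)=q_x(G^*)/q_x(G)-1$ on $\mathcal X_n$, and $\Delta(x)=0$ elsewhere. We use (9) and (10).

In the normal case $|\Delta|\le n^{-(1+\delta)/2+o(1)}$. Also $|E_G\Delta|\le n^{-2+o(1)}$, since $q_x(\nu')-q_x(\nu)$ integrates to zero over the line. In the Poisson case $|\Delta|\le n^{-\delta/2+o(1)}$ and $E_G|\Delta|\le n^{-1-\delta+o(1)}$. In both cases $\sup|\Delta|$, $n|E_G\Delta|$ and $nE_G\Delta^2$ are at most $n^{-\delta/3}$.

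With $z=\log^3n$ we have $(1+\Delta)^{-z}\le1-z\Delta+z^2\Delta^2$. So $E_G\prod(1+\Delta(X_i))^{-z}\le2$, and Markov's inequality finishes the proof. ∎

**4. The number of atoms.** We first show that a distribution with the right moments needs many atoms. Let $p_0,p_1,\dots$ be the orthonormal polynomials of $G_0$, and put $K_L(t,s)=\sum_{j<L}p_j(t)p_j(s)$. Under (A), $G_0$ is regular in the sense of [21, Section 4.1], and $\omega$ is continuous and positive on $E^\circ$. The theorem of Simon [20] and Totik [22], which extends that of Lubinsky [13], then gives

$$\frac{K_L(t,t)}L\to\frac{\omega(t)}{g(t)},\qquad \frac{K_L\big(t,\;t+u/(L\omega(t))\big)}{K_L(t,t)}\to\frac{\sin\pi u}{\pi u} \tag{14}$$

as $L\to\infty$, uniformly for bounded $u$ and for $t$ in compact subsets of $E^\circ$. We write $\omega(F)$ for $\int_F\omega$.

DEFINITION. Let $L=L_n\to\infty$. A sequence of distributions $G_n$ *matches $G_0$ to order $2L$* if there are distributions $\bar G_n$ and numbers $\eta_n$ with $\eta_n^{1/L}\to0$ such that $\bar G_n$ is within $\eta_n$ of $G_n$ in total variation and $|m_j(\bar G_n)-m_j(G_0)|\le\eta_n$ for $j\le2L$.

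Such a sequence converges weakly to $G_0$. Distributions satisfying (11) match $G_0$ with $L=\lfloor(1-\delta)N\rfloor$ and $\eta_n=n^{-\delta/4}$.

LEMMA 5. *Let $G_n$ match $G_0$ to order $2L$, and let $F\subset E^\circ$ be a finite union of compact intervals. Put $W(t)=L\omega(t)G_n\{t\}/g(t)$.*

(a) *Uniformly on $F$, $W(t)\le1+o(1)$. Uniformly for distinct $s,t\in F$ such that $u=L\omega(t)(s-t)$ lies in $[-1,1]$,*

$$W(t)+W(s)\Big(\frac{\sin\pi u}{\pi u}\Big)^2\le1+o(1).$$

(b) *If $S_n$ are finite sets with $G_n(F\setminus S_n)\to0$, then $\sum_{t\in S_n\cap F}W(t)=L(\omega(F)+o(1))$. Consequently $S_n\cap F$ has at least $L(\omega(F)-o(1))$ points.*

PROOF. Since $g$ is bounded below on some interval, expansion in Legendre polynomials shows that the coefficients of $p_j$ are at most $C^{j+1}$. For $t\in F$ the nonnegative polynomial $K_L(t,\cdot)^2$ therefore has coefficients at most $C^L$. Its degree is less than $2L$, and its $G_0$-integral is $K_L(t,t)$. Thus

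$$\int_EK_L(t,s)^2\,dG_n(s)\le K_L(t,t)+C^L\eta_n=K_L(t,t)+o(1).$$

Keep one or two atoms on the left, divide by $K_L(t,t)$, and apply (14). This gives (a). Part (b) holds because $\int_F(\omega/g)\,dG_n\to\omega(F)$ by weak convergence. ∎

As the sequence $G_n$ is arbitrary, the error terms are uniform once $L$, $\eta_n$ and a bound on $G_n(F\setminus S_n)$ are given. We now prove that the posterior uses no more large atoms than it must.

THEOREM 1. *Assume* (A) *and* (B). *Let $J\subset(a,b)$ be a compact interval, and let $A>0$ and $\delta>0$. With probability tending to one, $G$ has at most $(1+\delta)N$ atoms in $J$ of mass at least $N^{-A}$. Moreover the total mass of the atoms of $G$ smaller than $N^{-6}$ tends to zero in probability.*

PROOF. We may suppose that $A\ge6$ and $\delta<1$, and it suffices to obtain the bound $(1+24\delta)N$. Enlarge $J$ so that it contains a set $F$ as in Lemma 5 with $\omega(F)\ge1-\delta$. Put

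$$L=\lfloor(1-\delta)N\rfloor,\qquad M=\lceil(1+\delta)N\rceil,\qquad \varepsilon=N^{-A-1},\qquad \varepsilon_0=\exp(-\log^5n).$$

Call an atom *heavy* if its mass is at least $\varepsilon$, and *light* otherwise. Let $\nu$ be the part of $\mu$ made up of its heavy atoms in $J$, and let $k$ be their number. When $k>M$, set

$$\mu^*=\mu-\nu+\nu^M.$$

With probability tending to one, all of the following hold.

(a) $1/N\le|\mu|\le N$, and (11) is satisfied.

(b) The light atoms of $\mu$ have total mass at most $\varepsilon\log^3n$.

(c) The atoms of $\nu$ are at least $\exp(-\log^3n)$ apart.

(d) $\mu$ has at most $\log^6n$ atoms of mass at least $\varepsilon_0$.

(e) If $k>M$, then $\mathcal L(\mu)\le e\,\mathcal L(\mu^*)$.

Statement (a) is known already. The failures of (b), (c) and (d) are rare, for the following reasons. The light mass $Y$ satisfies $Ee^{Y/\varepsilon}\le\exp\{|\alpha|\int_0^1(e^u-1)u^{-1}du\}$ under the prior. The expected number of pairs violating (c) is at most $C\log^2N\,\exp(-\log^3n)$. The count in (d) is Poisson with mean at most $C\log^5n$. Finally, (11) implies $G(J)\ge G_0(J)/2$, and $\mu^*$ is a function of $\mu$ alone. So by Lemma 4 it is rare for (a) to hold and (e) to fail.

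The last assertion of the theorem follows from (a), together with (b) applied with $N^{-5}$ in place of $\varepsilon$. By (a), the first assertion will follow from a bound on $k$.

Suppose that (a) to (e) hold and $k>M$. We need two facts about $\nu^M$.

First, *every atom of $\nu^M$ has mass at least $\varepsilon_0$.* The mass at an atom $y$ equals $\int P^2d\nu$, where $P$ is the polynomial of degree $M-1$ which is one at $y$ and zero at the other atoms of $\nu^M$. Interpolate $P$ at $M$ atoms of $\nu$ and evaluate at $y$. By (c), $|P|\ge\exp(-2M\log^3n)$ at one of these atoms. The mass is therefore at least $\varepsilon\exp(-4M\log^3n)\ge\varepsilon_0$.

Second, *$\nu^M$ has at most $3\delta N$ light atoms.* The distribution $\mu^*/|\mu|$ still satisfies (11), because $\nu$ and $\nu^M$ have the same moments up to order $2M-1$. Its mass in $F$ outside the heavy atoms of $\nu^M$ is at most $N\varepsilon(\log^3n+M)$, which tends to zero. By Lemma 5(b), $\nu^M$ has at least $(1-\delta)^2N-o(N)$ heavy atoms. It has $M$ atoms in all, and the claim follows.

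Let $\mathcal C$ be the set of pairs of measures $(\rho,\nu')$ with these two properties:

- $\nu'$ has $M$ atoms, all in $J$ and of mass at least $\varepsilon_0$, and at most $3\delta N$ of them are light;
- $\rho$ has no heavy atom in $J$, and at most $\log^6n$ atoms of mass at least $\varepsilon_0$.

We have shown that $(\mu-\nu,\nu^M)\in\mathcal C$. For any $\mu$, let $H(\mu)$ count the measures $\nu'$ made up of $M$ of its atoms for which $(\mu-\nu',\nu')\in\mathcal C$. The heavy atoms of such a $\nu'$ are exactly those of $\mu$ in $J$. Its light atoms are chosen from at most $\log^6n+M$ candidates. Hence

$$H(\mu)\le(\log^6n+M+1)^{3\delta N}\le N^{21\delta N}. \tag{15}$$

Now fix the observations and let $E$ denote prior expectation. Let $B_r$ be the set of $\mu$ for which (a) to (e) hold and $k=M+r$. On $B_r$ each atom of $\nu$ has mass at least $N^{-A-2}|\nu|$. Choose $C_0\ge1$ with $C_0^{-1}\le h\le C_0$ on $J$. Then

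$$\begin{aligned}
E[\mathcal L(\mu)1_{B_r}]
&\le e\,C_0^{M+r}\,\frac{(C\log N)^r}{r!}\int E\big[\mathcal L(\mu+\nu')\,1_{\mathcal C}(\mu,\nu')\big]\,e^{-|\nu'|}\,\Lambda_M(d\nu')\\
&\le e\,C_0^{2M+r}\,\frac{(C\log N)^r}{r!}\;E[\mathcal L(\mu)H(\mu)].
\end{aligned} \tag{16}$$

For the first line, apply (6) with $M+r$ atoms, taking $\Phi(\rho,\nu)=\mathcal L(\rho+\nu)$ when $\rho+\nu\in B_r$ and $\nu$ is its heavy part in $J$, and $\Phi=0$ otherwise. By (e), $\Phi(\rho,\nu)\le e\,\mathcal L(\rho+\nu^M)1_{\mathcal C}(\rho,\nu^M)$. Use $|\nu|=|\nu^M|$, factor $\Lambda_{M+r}$ by (8), and integrate out $\tau$ by Lemma 1 with $\kappa=N^{-A-2}$. The second line is (6) with $M$ atoms, read from right to left.

Divide (16) by $E\mathcal L(\mu)$ and use (15). The posterior probability of the union of the $B_r$ over $r\ge22\delta N$ is at most

$$e\,C_0^{2M}N^{21\delta N}\sum_{r\ge22\delta N}\frac{(C\log N)^r}{r!}=N^{-\delta N+o(N)}\to0.$$

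Thus $k\le M+22\delta N\le(1+24\delta)N$ with probability tending to one. ∎

REMARK. The surplus atoms cost a factor of order $\exp(-cN\log N)$, which is far too little for Lemma 2 to detect. The point of (16) is that the denominator of the posterior appears on the right and cancels.

**5. The limiting form of the posterior.** Recall that $\ell(t)=1/(N\omega(t))$. Let $\operatorname{saw}(s)=\frac12-(s-\lfloor s\rfloor)$. For $t\in E^\circ$ define the magnified error

$$Z_t(s)=\frac{G(t+s\ell(t))-G_0(t+s\ell(t))}{g(t)\,\ell(t)}.$$

THEOREM 2. *Assume* (A) *and* (B), *and let $G$ be a draw from the posterior for either kernel in* (1).

(i) *Let $I\subset E^\circ$ be a compact interval and let $A>1$. Let $t_1<\dots<t_k$ be the atoms of $G$ in $I$ of mass at least $N^{-A}$. Then, in probability, $k/N\to\omega(I)$, $G(I\setminus\{t_1,\dots,t_k\})\to0$, and*

$$\frac1N\sum_{i\le k}\Big|\frac{G\{t_i\}}{g(t_i)\ell(t_i)}-1\Big|+\frac1N\sum_{i<k}\Big|\frac{t_{i+1}-t_i}{\ell(t_i)}-1\Big|\to0. \tag{17}$$

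(ii) *Let $T$ be independent of $G$ and have a density on $E$. Let $U$ be uniform on $(0,1)$ and independent of $T$. For any real $s_1,\dots,s_j$,*

$$\big(T,Z_T(s_1),\dots,Z_T(s_j)\big)\to\big(T,\operatorname{saw}(s_1+U),\dots,\operatorname{saw}(s_j+U)\big)$$

*in law. The conditional law given $G$ converges in probability to the same limit.*

(iii) *If $\int|t|\,d\alpha<\infty$, then for $1\le p<\infty$, in probability,*

$$N^p\int|G(t)-G_0(t)|^p\,dt\to\frac1{2^p(p+1)}\int_E\Big(\frac{g(t)}{\omega(t)}\Big)^pdt.$$

PROOF. The main part of the argument is deterministic, and we state it separately.

LEMMA 6. *Let $G_n$ match $G_0$ to order $2L$, where $L/N\to1$. Let $S_n$ be finite sets such that $G_n(S_n)\to1$ and $\limsup\#(S_n\cap J)/N\le1$ for each compact $J\subset(a,b)$. Then the limits in* (i) *and* (ii) *hold for $G_n$, with $t_1<\dots<t_k$ the points of $S_n\cap I$. The limit in* (iii) *holds if the integral on the left is taken over any bounded interval containing $E$.*

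PROOF. *Masses and spacings.* Lemma 5(b) gives $\liminf k/N\ge\omega(I)$. Apply it also to sets $F$ disjoint from $I$ with $\omega(F)$ close to $1-\omega(I)$. The bound on $\#(S_n\cap J)$ then gives $\limsup k/N\le\omega(I)$.

So the $k$ numbers $W(t_i)$ have sum $k+o(N)$, and each is at most $1+o(1)$. It follows that $\sum|W(t_i)-1|=o(N)$. Choose $\epsilon_n\to0$ so slowly that $|W(t_i)-1|\le\epsilon_n$ for all but $o(N)$ indices.

Put $d_i=N\int_{t_i}^{t_{i+1}}\omega$. If neither $i$ nor $i+1$ is exceptional, Lemma 5(a) forces $d_i\ge1-o(1)$, since $\sin\pi u/(\pi u)$ has no zero in $[0,1)$. Thus $\sum(1-d_i)_+=o(N)$. But $\sum d_i\le N\omega(I)=k+o(N)$, so

$$\sum|d_i-1|=\sum(d_i-1)+2\sum(1-d_i)_+=o(N).$$

In particular the longest gap tends to zero, and $t_1$ and $t_k$ approach the ends of $I$. Hence $(t_{i+1}-t_i)/\ell(t_i)=d_i(1+o(1))$ uniformly. This proves (i).

*Size and local mean of the error.* Let $D(t)=\bar G_n(t)-G_0(t)$. The modulus of its Fourier transform $\hat D(\xi)$ is that of the difference of the two characteristic functions, divided by $|\xi|$. Taylor's formula gives

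$$|\hat D(\xi)|\le\eta_ne^{|\xi|}+C^L|\xi|^{2L-1}/(2L)!.$$

For a small constant $\gamma>0$, therefore, $|\hat D(\xi)|\le e^{-N}$ when $|\xi|\le\gamma N$. Since $g$ is bounded, the smoothing inequality [8, XVI.3] gives

$$\sup_t|G_n(t)-G_0(t)|\le\eta_n+\frac1\pi\int_{-\gamma N}^{\gamma N}|\hat D(\xi)|\,d\xi+\frac{24\sup g}{\pi\gamma N}\le\frac CN. \tag{18}$$

Let $l>0$, and let $f$ be a probability density whose characteristic function vanishes outside $[-\gamma Nl,\gamma Nl]$. Fourier inversion gives

$$\sup_t\Big|\int[G_n(t+sl)-G_0(t+sl)]\,f(s)\,ds\Big|\le\eta_n+\gamma Ne^{-N}=o(1/N). \tag{19}$$

*The sawtooth.* For $t_i\le t<t_{i+1}$ define the phase $\phi_n(t)=(t-t_i)/(t_{i+1}-t_i)$. Define the magnified measure $\zeta_{n,t}(B)=G_n(t+\ell(t)B)/(g(t)\ell(t))$.

Fix an integer $K$. For $t$ in the $i$th gap consider the quantity

$$\sum_{|j-i|\le K}\big(|W(t_j)-1|+|d_j-1|\big)+N\,G_n\big([t-K/N,\,t+K/N]\setminus S_n\big). \tag{20}$$

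Discard the gaps with $d_i>2$, and the points lying within $K$ gaps or within distance $K/N$ of the ends of $I$. This removes a set of length $o(1)$. On the rest of $I$ the integral of (20) tends to zero, by (i) and $G_n(S_n)\to1$. So (20) tends to zero in measure.

Letting $K\to\infty$ slowly, we obtain sets $I_n\subset I$ such that the length of $I\setminus I_n$ tends to zero and the following holds. Whenever $y_n\in I_n$ and $\phi_n(y_n)\to\phi$, the measures $\zeta_{n,y_n}$ converge vaguely to unit masses at the points of $\mathbb Z-\phi$.

Take such a sequence $y_n$. The functions $Z_{y_n}$ are uniformly bounded by (18). On bounded intervals their increments are those of $\zeta_{n,y_n}$ minus Lebesgue measure, up to $o(1)$. Every subsequence therefore has a further one along which

$$Z_{y_n}(s)\to c+\operatorname{saw}(s+\phi),\qquad s+\phi\notin\mathbb Z,$$

for some constant $c$.

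Choose a Fejér density $f$ whose characteristic function vanishes outside $[-\gamma',\gamma']$, where $\gamma'<2\pi$ and $\gamma'\max_I\omega\le\gamma$. By (19) and dominated convergence, $c+\int\operatorname{saw}(s+\phi)f(s)\,ds=0$. A variable with density $f$ is uniform modulo one, so the integral vanishes. Thus $c=0$.

The phase runs linearly from 0 to 1 across each gap, and the gaps shrink uniformly. Hence, given $T\in I$, the pair $(T,\phi_n(T))$ converges in law to $(T,U)$. This is clear when $T$ has a continuous density, and follows in general by approximation in $L^1$. The extended continuous mapping theorem now gives (ii) conditionally on $T\in I$. Finitely many such intervals carry all but an arbitrarily small part of the law of $T$, so (ii) follows.

*The integrals.* We have $N[G_n(t)-G_0(t)]=Z_t(0)g(t)/\omega(t)$ and $E|\operatorname{saw}(U)|^p=2^{-p}/(p+1)$. By (18), and (ii) with $T$ uniform on $E$, the integral over $E$ has the limit stated in (iii).

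Let $t\notin E$. The functions $s\mapsto N[G_n(t+s/N)-G_0(t+s/N)]$ are uniformly bounded, and are nondecreasing on intervals which expand to the whole line. By (19), any subsequential limit integrates to zero against every translate of a suitable $f$. The limit is bounded and monotone, so its values at $\pm\infty$ are zero and it vanishes identically. Thus $N[G_n(t)-G_0(t)]\to0$ off $E$. Bounded convergence completes the proof of the lemma. ∎

We return to the theorem. Suppose first that $A\ge6$, and let $S_n$ be the set of all atoms of $G$ of mass at least $N^{-A}$. In Lemma 3 and Theorem 1, let $\delta\to0$ and $J\uparrow(a,b)$ sufficiently slowly, with $\delta\log\log n\to\infty$. This gives events of probability tending to one such that every sequence of outcomes chosen from them satisfies the hypotheses of Lemma 6. The conclusions hold for every such sequence, hence uniformly on these events. We have proved (ii), and (i) for $A\ge6$.

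By (17), the atoms of mass at least $N^{-A}$ carry mass tending to one for every $A>1$. They too can therefore serve as $S_n$, which proves (i) in general.

For (iii), choose $R_0\ge1$ with $E\subset[-R_0/2,R_0/2]$. By (18) and Lemma 6 it remains to show that $N\int_{|t|>R_0}|t|\,dG\to0$ in probability. The range $R_0<|t|\le R$ contributes at most $R_0^{1-2L}m_{2L}(\bar G)\le R_0(4^{-L}+\eta_n)$ to the integral. The range $R<|t|\le n^{1/2}$ contributes at most $n^{-1/2}\log^3n$, by (11).

It is rare for some $|\theta_i|$ to exceed $n^{1/2}$. Given the latent values and the observations, $G$ is a Dirichlet process with parameter $\alpha+\sum\delta_{\theta_i}$. When all $|\theta_i|\le n^{1/2}$, the remaining range thus contributes at most $n^{-1}\int|t|\,d\alpha$ in conditional expectation. Theorem 2 is proved. ∎

EXAMPLES. (a) Take Rolph's prior, the Poisson kernel, and $G_0$ uniform on $[0,1]$. The large atoms of a posterior draw have the arcsine distribution of the Chebyshev nodes. Near $t$ their spacing and their mass are both about $\pi[t(1-t)]^{1/2}/N$. The limit in (4) is $\pi^2/16$.

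(b) Take the normal kernel, a normal $\alpha$, and $E=[-2,-1]\cup[1,2]$. Then $\omega(t)=\pi^{-1}|t|\,[(t^2-1)(4-t^2)]^{-1/2}$. The two intervals receive asymptotically equal numbers of large atoms, even if $G_0$ gives one of them 99 per cent of its mass.

**6. Generalizations.** In applications one often reports the clusters of the sample, which are the groups of observations sharing a latent value. Their locations and relative sizes are the atoms of $G^\theta=n^{-1}\sum\delta_{\theta_i}$.

THEOREM 3. *Under* (A) *and* (B), *parts* (i) *and* (ii) *of Theorem 2 hold with $G^\theta$ in place of $G$. In particular, for a compact interval $I\subset E^\circ$ and $A>1$, the number of clusters located in $I$ with at least $nN^{-A}$ members is $(\omega(I)+o(1))N$ in probability.*

PROOF. By the Dvoretzky–Kiefer–Wolfowitz inequality, the event $\sup_t|G^\theta(t)-G(t)|>n^{-1/3}$ is rare. Off this event the magnified errors differ by $o(1)$, which gives (ii).

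The masses of corresponding atoms differ by at most $2n^{-1/3}$. So if $1<A'<A<A''$, the set of atoms of $G^\theta$ of mass at least $N^{-A}$ lies between the corresponding sets for $G$ with exponents $A'$ and $A''$. Take it as $S_n$ in Lemma 6, applied to $G$. Replacing the masses of $G$ by those of $G^\theta$ changes the conclusions by $o(1)$, and (i) follows. ∎

Lemma 6 makes no reference to a prior. In the Poisson case it also gives the limiting form of the maximum likelihood estimate.

THEOREM 4. *Assume* (A) *and take the Poisson kernel. Let $\hat G$ maximize the likelihood over all distributions on $[0,\infty)$. Then the limits in* (i), (ii) *and* (iii) *of Theorem 2 hold for $\hat G$.*

PROOF. Simar [19] showed that $\hat G$ exists and has at most $\frac12\max X_i+1$ atoms. They lie in $[0,\max X_i]$, since $q_x(t)$ decreases for $t\ge x$. On $\Omega_n$, then, $\hat G$ has at most $(1+\delta)N$ atoms, all in $[0,R]$.

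Let $p$ be the empirical frequency function, and write $\mathrm{KL}$ for relative entropy. There are at most $(n+1)^{3N+1}$ possible $p$ on $\Omega_n$, and each has probability at most $\exp\{-n\,\mathrm{KL}(p,q(G_0))\}$. So with probability tending to one,

$$\sum_x\big(p_x^{1/2}-q_x(\hat G)^{1/2}\big)^2\le\mathrm{KL}(p,q(\hat G))\le\mathrm{KL}(p,q(G_0))\le n^{-1}\log^2n.$$

The functions of Lemma 3 satisfy $0\le\psi_j\le V$. The triangle inequality in $\ell^2$ therefore gives

$$\Big|\Big(\frac1n\sum_i\psi_j(X_i)\Big)^{1/2}-(E_{\hat G}\psi_j)^{1/2}\Big|\le(Vn^{-1}\log^2n)^{1/2}=n^{-\delta/2+o(1)}.$$

Together with (12), and (13) for $G_0$, this shows that $\hat G$ satisfies (11). The proof of Theorem 2 now applies, starting with $S_n$ the support of $\hat G$. In (iii) there is no mass beyond $R$ to consider. ∎

Several questions remain open. The uniform law (3) is proved at a random point $T$. The theorems determine the spacing and masses of the lattice but not its phase at a fixed $t$. They therefore give neither the coverage of a pointwise credible interval nor the exact error of the posterior mean. They also do not count the very small clusters. Since $N$ grows slowly, no claim is made about the accuracy of the limits at ordinary sample sizes.

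The kernel enters the proofs of Theorems 1 to 3 only through Section 3 and the tail estimate for (iii). What matters is that one order, $2N$, separates the moments which are found accurately from those which are not seen. I have not treated the geometric and negative binomial kernels of [18], or mixing densities with unbounded support. For these I expect that polynomials must be replaced by another system of functions, and $\omega$ by another equilibrium distribution.

## REFERENCES

[1] ANTONIAK, C. E. (1974). Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. *Ann. Statist.* **2** 1152–1174.

[2] ASCOLANI, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

[3] BARILETTO, N., LE, D., RINALDO, A. and HO, N. (2026). Convergence rates for latent mixing measures in infinite homoscedastic location-scale mixture models. arXiv:2605.06845.

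[4] CIFARELLI, D. M. and REGAZZINI, E. (1990). Distribution functions of means of a Dirichlet process. *Ann. Statist.* **18** 429–442.

[5] DETTE, H. and STUDDEN, W. J. (1997). *The Theory of Canonical Moments with Applications in Statistics, Probability, and Analysis.* Wiley, New York.

[6] DIACONIS, P. and KEMPERMAN, J. (1996). Some new tools for Dirichlet priors. *Bayesian Statistics 5* 97–106. Oxford Univ. Press.

[7] DUMITRIU, I. and EDELMAN, A. (2002). Matrix models for beta ensembles. *J. Math. Phys.* **43** 5830–5847.

[8] FELLER, W. (1971). *An Introduction to Probability Theory and Its Applications* **2**, 2nd ed. Wiley, New York.

[9] FERGUSON, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1** 209–230.

[10] GHOSAL, S. and VAN DER VAART, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* **29** 1233–1263.

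[11] LAST, G. and PENROSE, M. (2018). *Lectures on the Poisson Process.* Cambridge Univ. Press.

[12] LO, A. Y. (1984). On a class of Bayesian nonparametric estimates: I. Density estimates. *Ann. Statist.* **12** 351–357.

[13] LUBINSKY, D. S. (2009). A new approach to universality limits involving orthogonal polynomials. *Ann. of Math.* **170** 915–939.

[14] MIAO, Z., KONG, W., VINAYAK, R. K., SUN, W. and HAN, F. (2024). Fisher–Pitman permutation tests based on nonparametric Poisson mixtures with application to single cell genomics. *J. Amer. Statist. Assoc.* **119** 394–406.

[15] MILLER, J. W. and HARRISON, M. T. (2014). Inconsistency of Pitman–Yor process mixtures for the number of components. *J. Mach. Learn. Res.* **15** 3333–3370.

[16] NAKANO, F., TRINH, H. D. and TRINH, K. D. (2026). The spectral measures of random Jacobi matrices related to beta ensembles at high temperature and Dirichlet processes. arXiv:2601.13674.

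[17] NGUYEN, X. (2013). Convergence of latent mixing measures in finite and infinite mixture models. *Ann. Statist.* **41** 370–400.

[18] ROLPH, J. E. (1968). Bayesian estimation of mixing distributions. *Ann. Math. Statist.* **39** 1289–1302.

[19] SIMAR, L. (1976). Maximum likelihood estimation of a compound Poisson process. *Ann. Statist.* **4** 1200–1209.

[20] SIMON, B. (2008). Two extensions of Lubinsky's universality theorem. *J. Anal. Math.* **105** 345–362.

[21] STAHL, H. and TOTIK, V. (1992). *General Orthogonal Polynomials.* Cambridge Univ. Press.

[22] TOTIK, V. (2009). Universality and fine zero spacing on general sets. *Ark. Mat.* **47** 361–391.

[23] WU, Y. and YANG, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48** 1981–2007.
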